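# MIXING RARE AND FREQUENT RULES BEATS ALIGNED ROUTING IN A FIXED-ROUTE MODEL OF GROKKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the route-circuit model of grokking, giving each rule its own expert makes a rule of training mass $m$ generalize after time of order $L/m$, where $L$ is the logarithm of the inverse initialization scale. The rule never generalizes if $m$ is below a floor set by weight decay. We ask how much better another fixed route can do. Our rules share an orthonormal dictionary and have coefficients $\pm1$ unknown to the route. Gates have $\ell_1$ norm at most one, and we measure when every rule's held-out error stays below a fixed threshold. For $G$ rules with masses $m_c$ and weight decay $\lambda$, every route needs time at least of order
$$GL+\sqrt{LH}+\lambda H,\qquad H=\sum_c 1/m_c .$$
A route with two signed gates per example attains this bound when initialization is small, $G\lambda$ is below a constant, and some rule has constant mass. For arbitrary masses and the same decay condition, two nonnegative gates attain the optimal order $GL$ as initialization vanishes, even for rules below the floor. Upper-bound constants depend on the threshold and on the ratio of decay to memory mobility. Both routes store a rare rule in the difference of two experts whose sum is trained by an unrelated frequent rule.

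## 1 INTRODUCTION

A network that groks fits its training set well before it generalizes (Power et al., 2022). Anonymous (2027) recently proposed shortening this delay through the routing of a mixture of experts. Their analysis uses a *route-circuit model*, in which two-factor reusable paths compete with private per-example memory under weight decay. A copy of a rule that receives training mass $m$ grows at a rate proportional to $m$, less the decay. They conclude that *aligned* routing, which pools each rule in its own block, has the best rate among partitions of their factorial design.

The model allows real-valued gates, but the analysis requires routed features to be parallel or orthogonal. It therefore leaves open whether a rule's mass limits its learning speed under every route. This matters most when masses are unequal, since aligned routing then waits for the rarest rule and may never learn it.

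We remove the orthogonality requirement on routes and bound the best possible generalization time from both sides. We use the equal-magnitude coefficient tables on which Anonymous (2027) test their theory. Our lower bound holds at finite initialization, for any number of experts, and for all normalized fixed gates chosen without knowledge of the coefficients' signs. It implies that alignment is asymptotically optimal up to a constant factor when masses are equal and above the floor.

For unequal masses and features shared across rules, alignment can lose an unbounded factor. Suppose a frequent rule trains two experts equally, and a rare rule reads their difference. The frequent rule lifts both experts out of their small initialization. While their coefficients have the same sign, weight decay penalizes only their sum. The rare rule can then set the difference without paying for either the escape or the penalty. We show that this mechanism matches the lower bound up to constants, given small initialization, weak enough decay and one rule of constant mass.

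## 2 OPTIMAL FIXED ROUTING ANALYSIS

Theorem 1 bounds all routes from below. Proposition 2 gives a separate bound for a class that contains the aligned route. Theorems 3 and 4 give the constructions, and Corollary 5 compares them with alignment. Complete proofs are in the appendices.

### 2.1 Model, routes, and settling time

**Definition 1 (Routed model).** There are $G$ rules with training masses $m_1\ge\dots\ge m_G>0$ summing to one. Rule $c$ has target $y=\sum_{j=1}^d W_{cj}\phi_j(x)$, where $W\in\{\pm\beta\}^{G\times d}$ is the *table*. A *route* $R$ specifies:

- a number $K$ of blocks;
- a split of each rule's training examples into *cells* $i$, with masses $p_i$;
- a gate vector $R(i)\in\mathbb R^K$ for each cell, and a held-out gate vector $R^*(c)\in\mathbb R^K$ for each rule.

Every gate vector has $\ell_1$ norm at most one. The route may depend on every parameter except the signs of $W$.

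The features $\phi_j$ are orthonormal within each cell and on each rule's held-out law. Every block contains the dictionary $\pm\phi_j$, with net coefficients $Z_{kj}=u^+_{kj}v^+_{kj}-u^-_{kj}v^-_{kj}$. Each of the $N$ training examples has a private coordinate $h$, and an example in cell $i$ has prediction
$$\widehat y=\sum_{k,j}R_k(i)Z_{kj}\phi_j(x)+\sqrt{\kappa N}\,h,\qquad \kappa>0. \tag{1}$$
Held-out predictions use $R^*(c)$ and have no private term.

This is the model of Anonymous (2027, Definition 1) with exact operand balance. As in their fragmented arm, rational cell masses are realized by replicating examples. Their rule-specific row dictionary is a special case: count each pair of a block and a rule as a separate block, gated only on that rule. We omit their column circuit, which is orthogonal to the routed part.

**Assumption 1 (Training).** *All parameters follow gradient flow on half the mean squared error plus $\lambda/2$ times the squared parameter norm, with $\lambda>0$. Every factor starts at $\alpha>0$ and every private coordinate at zero.*

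**Definition 2 (Settling time).** The relative held-out error of rule $c$ is
$$\mathcal E_c(t)=\frac1{d\beta^2}\sum_j\Big(W_{cj}-\sum_kR_k^*(c)Z_{kj}(t)\Big)^2 .$$
For a nonempty set $S$ of rules and a threshold $\delta\in(0,1/4]$, let
$$T_R=\inf\{T:\ \mathcal E_c(t)\le\delta\text{ for all }t\ge T,\ c\in S\text{ and tables }W\}.$$

An upper bound on $T_R$ also bounds first passage under any held-out mixture of the rules in $S$. Throughout, Assumption 1 holds, and we write
$$n=|S|,\qquad H=\sum_{c\in S}\frac1{m_c},\qquad L=\log\frac{\beta}{\alpha^2},\qquad \Delta=\kappa+\lambda,\qquad f=\frac\lambda\Delta .$$
Here $f$ is the fraction of the residual that memory leaves unabsorbed. We account for this absorption through $\tau(t)=\min\{t,\ 4ft+1/\Delta\}$.

### 2.2 Lower bounds for arbitrary routes

**Theorem 1 (Speed limit).** *Let $L\ge3$. For every route and every finite $T\ge T_R$,*
$$n(L+\lambda T)\le800\,\beta\,\tau(T),\qquad H(L+\lambda T)\le10^6\beta^2\tau(T)^2. \tag{2}$$
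*Consequently*
$$T_R\ \ge\ 10^{-6}\max\Big\{\frac{nL}\beta,\ \frac{\sqrt{LH}}\beta,\ \frac{\lambda H}{\beta^2}\Big\}, \tag{3}$$
*and $T_R=\infty$ if $n\Delta>3200\beta$.*

*The first term also limits first passage. If $4\lambda K\alpha^2\le\beta^2$, some table has $\frac1n\sum_{c\in S}\mathcal E_c(t)>1/4$ for all $t<\sqrt f\,nL/(1200\beta)$.*

The proof compares a supply with a demand. Take $\beta=1$. Around time $T$, the flow can support large coefficients of total size $O(T/(L+\lambda T))$. A coefficient can respond to a rule of mass $m$ only if its size is at least of order $1/(mT)$. A rank argument shows that many rules cannot rely on the same few large coefficients.

**Proposition 2 (Routes limited by mass).** *Let $L\ge3$ and $c\in S$. Suppose that $R^*(c)$ has at most one nonzero entry, or that no block is trained by both rule $c$ and another rule. Then*
$$T_R\ge\frac{L}{16\,m_c\beta},\qquad\text{and}\qquad T_R=\infty\ \text{ if }\ \Delta>64\,m_c\beta. \tag{4}$$

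This covers aligned routing, all top-1 routes, and all routes on the rule-specific dictionary. To beat (4), a rule must use at least two blocks and share a block with another rule.

### 2.3 Hosts, guests, and matching routes

Give a rare *guest* rule of mass $m$ two blocks, with gates $(\frac12,-\frac12)$. Send a *host* cell of mass $q$, taken from a frequent rule, to the same blocks with gates $(\frac\varepsilon2,\frac\varepsilon2)$. For $\beta=1$, the guest's output on each feature is exactly
$$\frac{g(t)}\varepsilon\tanh\Big(m\int_0^t e_{\rm guest}\Big), \tag{5}$$
where $e_{\rm guest}$ is its training residual and $g(t)$ is close to one once the host is fitted.

Fitting the host takes time of order $L/(\varepsilon q)$ and requires $\varepsilon q\gg\lambda$. The guest then needs time of order $\varepsilon/m$. Dividing the available host mass among the guests produces the three terms of (3).

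**Theorem 3 (Matching route).** *There is a constant $C=C(\delta,f)$ with the following property. Put $\bar n=\min\{G,\ n/m_1\}$. Suppose that $L\ge C$, that $L\ge\log(1/m_c)$ for all $c\in S$, and that $C\bar n\lambda\le\beta$. Then some route with at most $2G$ blocks and at most two nonzero signed gates per example satisfies*
$$T_R\le C\Big(\frac{\bar nL}\beta+\frac{\sqrt{LH/m_1}}\beta+\frac{\lambda H}{m_1\beta^2}\Big). \tag{6}$$

Negative gates are not needed for the leading term as $\alpha\to0$. Two further blocks per guest can supply an offset whose sign is opposite to the host's.

**Theorem 4 (Nonnegative gates).** *There is a constant $C=C(\delta,f)$ with the following property. Let $S$ contain all rules, and suppose that $L\ge C$ and $CG\lambda\le\beta$. Then some route with at most $4G$ blocks and at most two nonzero gates per example, all nonnegative, satisfies*
$$T_R\le\frac C\beta\Big(GL+\frac1{m_G}\Big). \tag{7}$$
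*The route depends only on the masses, $\delta$ and $f$.*

In both constructions, each rule's held-out gate is one of its training gates. Neither construction requires $m_c\beta>\Delta$. By (3), an additive term proportional to $1/m_G$ in (7) is unavoidable at fixed decay.

### 2.4 Optimal routing versus aligned routing

Let $T^*=\inf_RT_R$, and let $T_A$ be the settling time of the aligned route. The symbol $\asymp$ hides constants depending on $\delta$ and $f$.

**Corollary 5 (The cost of alignment).**

*(i) Arbitrary masses. Let $S$ contain all rules and let $CG\lambda\le\beta$. For all sufficiently small $\alpha$,*
$$T^*\asymp GL/\beta .$$
*The ratio $T_A/T^*$ is then at least a constant multiple of $1/(Gm_G)$, and is infinite if $\Delta>64m_G\beta$.*

*(ii) One frequent rule. Under the hypotheses of Theorem 3, with constants also depending on a lower bound for $m_1$,*
$$T^*\asymp\frac{nL}\beta+\frac{\sqrt{LH}}\beta+\frac{\lambda H}{\beta^2}.$$

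*(iii) Equal masses. Let $S$ contain all rules, with $m_c=1/G$ and $G\Delta<\sqrt\delta\,\beta$. Then $T_A\le(4000+o(1))\,T^*$ as $\alpha\to0$.*

For example, take $\beta=1$, Zipf masses $m_c\propto c^{-s}$ with fixed $s>1$, and $S=\{1,\dots,n\}$. Aligned routing needs time at least of order $n^sL$. Under the hypotheses of Theorem 3, the optimum is of order
$$nL+n^{(s+1)/2}\sqrt L+\lambda n^{s+1}.$$
For fixed $\delta$ and $f$, aligned routing can ever learn only $O(\lambda^{-1/s})$ of these rules. With small enough $\alpha$ and $\lambda$, the best route learns a number of order $\min\{G,1/\lambda\}$.

## 3 RELATED WORK

**Routing and learning speed.** The closest work is Anonymous (2027), from which we take the model, the residual fraction and the aligned benchmark. Their comparison of partitions remains valid, and Proposition 2 extends its mass barrier, up to constants, beyond orthogonal sectors. Saxe et al. (2022) show that shared pathways learn faster in gated linear networks, using a decoupled reduction. Arora et al. (2018) interpret multiplicative parametrization as preconditioning. Here we optimize over routes and prove how large the resulting gain can be.

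**Rare skills.** Michaud et al. (2023) connect scaling laws to Zipf-distributed skills. Nam et al. (2024) solve a two-factor model with one path per skill, in which emergence time is inversely proportional to frequency. That model corresponds to aligned routing without memory or decay. Liu et al. (2025) study the benefits of modularity for imbalanced tasks, and Huang et al. (2026) study how interference harms rare tasks. Imbalance can also be addressed by reweighting the loss or changing the optimizer (Kunstner et al., 2024). Our routes leave both unchanged.

**Diagonal networks and proof tools.** The hyperbolic-sine form of two-factor gradient flow appears in Woodworth et al. (2020). Pesme & Flammarion (2023) and Berthier (2025) analyze nonorthogonal designs as initialization vanishes with the design fixed. Our bounds are uniform over routes at finite initialization, where the last two terms of (3) can dominate. The indifference of an $\ell_1$ penalty to how weight is split between duplicate features is classical (Zou & Hastie, 2005). Equation (5) has the form of the differential pair of analog circuit design, with the host as bias current (Mead, 1989). The lower bound uses single-sign flips as in Assouad (1983) and an extreme-point argument as in Beck & Fiala (1981).

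## 4 CONCLUSION

In the route-circuit model with shared features and equal-magnitude tables, a rule's own mass need not set its escape time. With weak enough decay, the optimal coefficient of $L$ is determined, up to constants, by the number of rules. Rarity enters through the additive terms $\sqrt{LH}$ and $\lambda H$. When masses are very unequal, reaching this optimum requires examples of different rules to share experts.

## A PROOF CONVENTIONS AND EXACT REDUCTION

**Guide to the proofs.** The lower bounds use the stability estimate of Appendix B and are proved in Appendix C. The upper bounds use the tracking estimates of Appendix D and are proved in Appendices E and F. Both parts start from Lemma 6.

Dividing outputs, $\alpha^2$, $\lambda$ and $\kappa$ by $\beta$, and multiplying time by $\beta$, preserves the flow, $L$ and $f$. We therefore take $\beta=1$, so that $\alpha^2=e^{-L}$. For vectors indexed by cells, write $\langle x,x'\rangle=\sum_ip_ix_ix_i'$, with norm $\|\cdot\|$.

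**Lemma 6 (Cell equations).** *The features evolve independently. Fix one, omit its index, and let $y_i$ be its target coefficient in cell $i$. With $a(t)=2\alpha^2e^{-2\lambda t}$,*
$$w_k=2\langle R_k,\xi\rangle,\qquad Z_k=a\sinh w_k,\qquad U_i=\sum_kR_k(i)Z_k,\qquad r_i=y_i-U_i, \tag{8}$$
$$\dot\xi_i=r_i-\kappa(\xi_i-\zeta_i),\qquad\dot\zeta_i=\lambda(\xi_i-\zeta_i),\qquad\xi_i(0)=\zeta_i(0)=0. \tag{9}$$
*Moreover,*
$$|\dot\xi_i(t)|\le2\max_{t'\le t}|r_i(t')|. \tag{10}$$

*Proof.* Positive decay makes the objective's sublevel sets compact, so the flow exists for all time. Let $e_i$ and $\mu_i$ be the feature's coefficients in the residual and in the memory prediction on cell $i$. Orthonormality gives $e_i=r_i-\mu_i$. Equal factors remain equal, so the products $z_k^\pm=u_k^\pm v_k^\pm$ and the memory satisfy
$$\dot z_k^\pm=2z_k^\pm\big(\pm\langle R_k,e\rangle-\lambda\big),\qquad\dot\mu_i=\kappa e_i-\lambda\mu_i .$$
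Set $\xi_i=\int_0^te_i$ and $\zeta_i=\xi_i-\mu_i/\kappa$. Then $z_k^\pm=\alpha^2e^{\pm w_k-2\lambda t}$, and (8)–(9) follow. Finally, $\dot\mu_i=\kappa r_i-\Delta\mu_i$ implies $|\mu_i(t)|\le\max_{t'\le t}|r_i(t')|$, which gives (10). □

The error $\mathcal E_c$ is an average over features, and a table may repeat the same column $d$ times. Hence $T_R$ is unchanged if we take $d=1$. From now on a table is a vector $\sigma\in\{\pm1\}^G$, we have $\|y\|=1$, and
$$\mathcal E_c=(U_c^*-\sigma_c)^2,\qquad U_c^*=\sum_kR_k^*(c)Z_k .$$

## B STABILITY

**Lemma 7 (Two targets).** *Run (8)–(9) with the same route and any two targets $y,y'$. Put*
$$J=\sum_k(w_k-w_k')(Z_k-Z_k').$$
*Every summand is nonnegative, and*
$$\|\xi(t)-\xi'(t)\|\le t\|y-y'\|,\qquad\frac1T\int_T^{2T}J\,dt\le4\tau(T)\|y-y'\|^2. \tag{11}$$

*Proof.* The summands are nonnegative because $\sinh$ is increasing. Denote differences by tildes, and set
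$$Y=\|\tilde y\|,\qquad Q=\tfrac12\|\tilde\xi\|^2+\tfrac\kappa{2\lambda}\|\tilde\zeta\|^2,\qquad F=Q+\tfrac12\int_0^tJ .$$
Since $\langle\tilde\xi,\tilde U\rangle=J/2$, equation (9) gives
$$\dot F=\langle\tilde\xi,\tilde y\rangle-\kappa\|\tilde\xi-\tilde\zeta\|^2. \tag{12}$$
Thus $\dot F\le Y\sqrt{2F}$, and $F\le t^2Y^2/2$. This proves the first claim and $\int_0^tJ\le t^2Y^2$.

For a second bound, write $\tilde\xi=P+(1-f)(\tilde\xi-\tilde\zeta)$, where $P=f\tilde\xi+(1-f)\tilde\zeta$. Convexity and $\kappa/\lambda=(1-f)/f$ give $\|P\|^2\le2fQ$. Completing the square in (12),
$$\dot F\le Y\sqrt{2fF}+\frac{(1-f)^2Y^2}{4\kappa}\le Y\sqrt{2fF}+\frac{Y^2}{4\Delta}.$$
Hence $F_*=\max_{[0,t]}F$ satisfies
$$F_*\le tY\sqrt{2fF_*}+\frac{tY^2}{4\Delta}\le\frac{F_*}2+ft^2Y^2+\frac{tY^2}{4\Delta}.$$
So $\int_0^tJ\le2F_*\le t(4ft+1/\Delta)Y^2$. Together the two bounds give $\int_0^tJ\le t\tau(t)Y^2$. Take $t=2T$ and use $\tau(2T)\le2\tau(T)$. □

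## C PROOFS OF THE LOWER BOUNDS

Define the total size of the large coefficients by
$$M(Z)=\sum_k|Z_k|\,\mathbf 1\{|Z_k|\ge1/4\}.$$
Equation (8) gives $|Z_k|\le e^{|w_k|-L-2\lambda t}$. Since $L\ge3>2\log4$,
$$|Z_k(t)|\ge\tfrac14\quad\Longrightarrow\quad|w_k(t)|\ge\tfrac12(L+\lambda t). \tag{13}$$

**Lemma 8 (A costly table).** *For every route there is a table $\sigma$ such that every $Z\in\mathbb R^K$ with $\sum_{c\in S}(U_c^*-\sigma_c)^2\le n/4$ has $M(Z)\ge n/100$.*

*Proof.* Call block $k$ heavy if $\sum_{c\in S}|R_k^*(c)|>2$. There are at most $n/2$ heavy blocks. Take a vertex $\chi$ of the nonempty polytope
$$\Big\{\chi\in[-1,1]^S:\ \sum_c\chi_cR_k^*(c)=0\text{ for all heavy }k\Big\}.$$
At least $n/2$ of its coordinates are $\pm1$, so $V=\sum_c|\chi_c|\ge n/2$. Choose $\sigma$ with $\sigma_c\chi_c=|\chi_c|$ on $S$. By Cauchy–Schwarz,
$$\sum_c\chi_cU_c^*\ge V-\sqrt{Vn/4}\ge(1-2^{-1/2})V .$$
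Heavy blocks contribute zero to this sum. Blocks with $|Z_k|<1/4$ contribute at most $V/4$ in total, and the remaining blocks contribute at most $2M(Z)$. Therefore $M(Z)\ge\frac12(\frac34-2^{-1/2})V\ge n/100$. □

*Proof of Theorem 1.* Fix a finite $T\ge T_R$. It is positive because $\mathcal E_c(0)=1$. Write $\tau=\tau(T)$ and $M_0=8\tau/(L+\lambda T)$.

**Total size.** The target $y'=0$ has $w'=Z'=0$. Lemma 7 and (13) therefore give, for every table,
$$\frac1T\int_T^{2T}M(Z(t))\,dt\le M_0. \tag{14}$$
Lemma 8 now gives $n\le100M_0$, which is the first inequality of (2).

**Sensitivity.** Let $\mathbb E$ average over uniform $t\in[T,2T]$ and uniform $\sigma$. Define
$$\bar Z_k=\mathbb E|Z_k|+\alpha^2,\qquad\hat Z_{kc}=\mathbb E[\sigma_cZ_k].$$
Fix $c$, let primes denote the table with $\sigma_c$ flipped, and let $J_k$ be the $k$th summand of $J$. Since $a\cosh w\le|a\sinh w|+2\alpha^2$, the mean value theorem gives
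$$(Z_k-Z_k')^2\le J_k\,\big(|Z_k|+|Z_k'|+2\alpha^2\big).$$
Also $|\hat Z_{kc}|\le\frac12\mathbb E|Z_k-Z_k'|$. Cauchy–Schwarz yields $\hat Z_{kc}^2\le\frac12\bar Z_k\,\mathbb EJ_k$. Here $\|y-y'\|^2=4m_c$, so Lemma 7 gives
$$\sum_k\hat Z_{kc}^2/\bar Z_k\le8\tau m_c. \tag{15}$$

**Rank.** For $\theta>0$, define
$$S_\theta=\{c\in S:1024\,\tau\theta m_c\le1\},\qquad n_\theta=|S_\theta|,\qquad N_\theta=\#\{k:\bar Z_k>\theta\}.$$
We claim that $N_\theta\ge n_\theta/4$. Consider the $S_\theta\times S_\theta$ matrix
$$\Gamma_{c'c}=\mathbb E[\sigma_cU_{c'}^*]=\sum_kR_k^*(c')\hat Z_{kc}.$$
The functions $\sigma_c$ are orthonormal, and $\mathbb E(U_{c'}^*-\sigma_{c'})^2\le1/4$. Bessel's inequality gives $\|\Gamma-I\|_F^2\le n_\theta/4$.

Let $\mathcal K$ be the set of blocks with $\bar Z_k\le\theta$ and $\sum_{c'\in S_\theta}|R_k^*(c')|\le8$. At most $N_\theta+n_\theta/8$ blocks lie outside $\mathcal K$. Let $\Gamma^0$ be the contribution of $\mathcal K$ to $\Gamma$. By Cauchy–Schwarz, the gate normalization and (15),
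$$\|\Gamma^0\|_F^2\le\sum_{c,c'\in S_\theta}\sum_{k\in\mathcal K}|R_k^*(c')|\hat Z_{kc}^2\le8\theta\sum_{c\in S_\theta}8\tau m_c\le\frac{n_\theta}{16}.$$
Thus $\|I-(\Gamma-\Gamma^0)\|_F^2\le9n_\theta/16$. The left side is at least the dimension of the kernel of $\Gamma-\Gamma^0$. Hence
$$N_\theta+\frac{n_\theta}8\ge\operatorname{rank}(\Gamma-\Gamma^0)\ge\frac{7n_\theta}{16},$$
which proves the claim.

**Summing over scales.** Because $\alpha^2\le1/4$, we have $(\bar Z_k-\frac12)_+\le\mathbb E\big[|Z_k|\mathbf 1\{|Z_k|\ge\frac14\}\big]$. By (14),
$$M_0\ge\sum_k(\bar Z_k-\tfrac12)_+=\int_{1/2}^\infty N_\theta\,d\theta\ge\frac14\sum_{c\in S}\Big(\frac1{1024\tau m_c}-\frac12\Big)=\frac H{4096\tau}-\frac n8 .$$
Using $n\le100M_0$ gives $H(L+\lambda T)\le4096\cdot108\,\tau^2\le10^6\tau^2$. This completes (2).

Bound (3) follows from $\tau(T)\le T$. If $T_R<\infty$, letting $T\to\infty$ in (2) gives $n\lambda\le3200f$, that is, $n\Delta\le3200$.

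**First passage.** Use the table of Lemma 8. The objective
$$\tfrac12\|e\|^2+\tfrac\lambda{2\kappa}\|\mu\|^2+\lambda\sum_k(z_k^++z_k^-)$$
is nonincreasing and starts at $\frac12+2\lambda K\alpha^2\le1$. Weighted Cauchy–Schwarz gives $\|r\|^2=\|e+\mu\|^2\le2/f$, so $\|U\|\le3/\sqrt f$. Suppose the mean error on $S$ is at most $1/4$ at time $t$. Then Lemma 8, (13) and (11) give
$$\frac{nL}{200}\le\sum_kw_kZ_k=2\langle\xi,U\rangle\le\frac{6t}{\sqrt f},$$
which is the stated bound. □

*Proof of Proposition 2.* Take two tables that differ only at $c$, and let $t\ge T\ge T_R$ be finite. Their held-out outputs on $c$ have opposite signs and magnitudes at least $1/2$. We claim that the same holds for $Z_k$ and $Z_k'$, for some block $k$.

Under the first hypothesis, take the single held-out block. Under the second, the cells of $c$ and their blocks form a closed subsystem of (8)–(9). Flipping $\sigma_c$ negates these blocks and leaves all others unchanged. Some block changes by at least one, which proves the claim.

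By (13), $J\ge L+\lambda T$ on $[T,2T]$. Lemma 7 gives $L+\lambda T\le16m_c\tau(T)$. The first conclusion follows from $\tau(T)\le T$, and the second from letting $T\to\infty$. □

## D TRACKING

For Appendices D–F, set $\eta=\sqrt\delta/50\le1/100$ and fix a rational $\nu\in[f\eta/8,\ f\eta/4]$. We take $C$ large enough that $\alpha\le\eta$, and hence $L\ge9$. The next two lemmas concern one cell, whose index we omit. They hold on any interval $I=[0,t_*]$ or $I=[0,\infty)$.

**Lemma 9 (Moving band).** *Let $b_-\le b_+$ be $\nu$-Lipschitz on $I$. Suppose that for $t\in I$ with $t\ge t_0$,*
$$\xi\ge b_+\ \Rightarrow\ r\le-\eta,\qquad\xi\le b_-\ \Rightarrow\ r\ge\eta .$$
*If $\xi$ is within distance $D$ of $[b_-,b_+]$ throughout $I\cap[0,t_0]$, then $\xi\in[b_-,b_+]$ at all times $t\in I$ with $t\ge t_0+D/\nu$.*

*Proof.* For $\iota>0$, the function
$$b(t)=b_+(t)+\iota+\big(D-\nu(t-t_0)_+\big)_+$$
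is $2\nu$-Lipschitz and exceeds $\xi$ up to time $t_0$. Suppose that $\xi$ first meets $b$ at a time $t>t_0$. Then $\xi(t)-\xi(t')\ge-2\nu(t-t')$ for all $t'\le t$. In particular $\dot\xi(t)\ge-2\nu$. Solving (9) for $\zeta$ also gives
$$\xi(t)-\zeta(t)=\int_0^\infty\lambda e^{-\lambda t'}\big[\xi(t)-\xi((t-t')_+)\big]\,dt'\ge-\frac{2\nu}\lambda .$$
Therefore $r(t)=\dot\xi+\kappa(\xi-\zeta)\ge-2\nu/f\ge-\eta/2$. This contradicts $\xi(t)\ge b_+(t)$. Letting $\iota\downarrow0$ proves the upper bound, and the lower bound is symmetric. □

**Lemma 10 (Fast cell).** *Suppose that on $I$*
$$r=\psi(t)-X,\qquad X=\gamma(t)\sinh\big(\rho\xi+\omega(t)\big),$$
*where $\rho>0$, $\gamma>0$, $\gamma(0)\ge\alpha^4$, $\omega(0)=0$ and $|\dot\gamma/\gamma|+|\dot\omega|\le\nu\rho$. Suppose also that $|\psi|\le\Psi\le4$, and that $|\psi-\psi_\infty|\le\eta'\le1$ for $t\ge t_0$, with $|\psi_\infty|\le1$. Then on $I$,*
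$$|X|\le\Psi+\eta,\qquad\text{and}\qquad|X-\psi_\infty|\le\eta+\eta'\quad\text{for }t\ge3t_0+\frac{6L}{\nu\rho}.$$

*Proof.* The curve $b_u(t)=\big(\operatorname{arsinh}(u/\gamma)-\omega\big)/\rho$ is $\nu$-Lipschitz, and $\xi-b_u$ has the sign of $X-u$. Apply Lemma 9 to the levels $u=\pm(\Psi+\eta)$, with starting time zero and $D=0$. This proves the first claim.

For $|u|\le5$ we have $|b_u(0)|\le(2L+\log15)/\rho\le3L/\rho$. Up to time $t_0$, these curves and $\xi$ therefore have magnitude at most $3L/\rho+\nu t_0$. Apply Lemma 9 again, to the levels $u=\psi_\infty\pm(\eta+\eta')$, with $D=6L/\rho+2\nu t_0$. □

A *private block* is used by a single cell, with gate one. If that cell has mass $p\ge\lambda/\nu$, Lemma 10 applies with $\gamma=a$, $\rho=2p$ and $\omega=0$. It gives
$$|U-y|\le\eta\qquad\text{for }t\ge\frac{3L}{\nu p}. \tag{16}$$

## E PROOF OF THEOREM 3

**Lemma 11 (Signed pair).** *Let two blocks be used by exactly two cells, which use no other blocks:*

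- *a host with mass $q$, target $\pm1$ and gates $(\varepsilon/2,\varepsilon/2)$;*
- *a guest with mass $m$, target $y_g\in[-1,1]$ and gates $(1/2,-1/2)$.*

*Put $\rho=\varepsilon q$, and suppose that*
$$\alpha^2\le\varepsilon\le\tfrac12,\qquad\lambda\le\nu\rho/4,\qquad m/\varepsilon\le\nu\rho/60 .$$
*Then $|U_g-y_g|\le7\eta$ for all $t\ge12L/(\nu^2\rho)+2\varepsilon/(\nu m)$.*

*Proof.* Index the host by $h$. With $A=\rho\xi_h$ and $B=m\xi_g$, equation (8) gives $w_{1,2}=A\pm B$. Set $\gamma=\varepsilon a\cosh B$ and $g=\gamma\cosh A$. The addition formulas give
$$U_h=\gamma\sinh A,\qquad g=\sqrt{U_h^2+\gamma^2},\qquad U_g=\frac g\varepsilon\tanh B. \tag{17}$$

**The host settles.** Let $I$ be the maximal interval starting at zero on which $g\le2$. There $|r_g|\le1+2/\varepsilon\le5/(2\varepsilon)$, so (10) gives $|\dot B|\le5m/\varepsilon\le\nu\rho/12$. Hence $|\dot\gamma/\gamma|\le2\lambda+|\dot B|\le\nu\rho$. Also $\gamma(0)=2\varepsilon\alpha^2\ge\alpha^4$. Lemma 10 gives, on $I$,
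$$|U_h|\le1+\eta,\qquad\text{and}\qquad|U_h|\ge1-\eta\quad\text{for }t\ge t_1:=\frac{6L}{\nu\rho}.$$

**The interval is unbounded.** Up to time $t_1$ we have $|B|\le\nu\rho t_1/12=L/2$. After $t_1$ we have $g\ge1-\eta$, so $\pm B\ge L/2$ implies $\pm U_g\ge1.9$. Lemma 9 with $b_\pm=\pm L/(2m)$ and $D=0$ shows that $|B|\le L/2$ throughout $I$.

It follows that $\gamma\le\alpha^2e^{L/2}=\alpha\le\eta$ and $g\le1+2\eta<2$. By continuity $I=[0,\infty)$. In particular $|g-1|\le2\eta$ for all $t\ge t_1$.

**The guest settles.** Take the constant levels
$$b_\pm=m^{-1}\operatorname{artanh}\big(\varepsilon(y_g\pm4\eta)\big),\qquad\text{so that }\ |b_\pm|\le2\varepsilon/m .$$
For $t\ge t_1$, the number $g\cdot(y_g\pm4\eta)$ is within $3\eta$ of $y_g\pm4\eta$. By (17), the implications required in Lemma 9 hold, and $|U_g-y_g|\le7\eta$ inside the band.

Since $\xi_gU_g\ge0$, the function $Q=\frac12\xi_g^2+\frac\kappa{2\lambda}\zeta_g^2$ satisfies $\dot Q\le|\xi_g|\le\sqrt{2Q}$. Thus $|\xi_g(t)|\le t$, and Lemma 9 applies with starting time $t_1$ and $D=t_1+2\varepsilon/m$. The resulting time is at most $2t_1/\nu+2\varepsilon/(\nu m)$. □

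*Proof of Theorem 3.* Let $C_0=240/\nu^2$, and take $C\ge64C_0$, so that $\lambda\le1/(64C_0\bar n)$. Choose a rational $T_0$, and then a rational $\rho$, each at most twice its lower bound below:
$$T_0\ge64C_0\Big(\bar nL+\sqrt{LH/m_1}+\lambda H/m_1\Big),\qquad\rho\ge C_0\Big(\frac L{T_0}+\lambda\Big).$$
These choices give
$$\rho\le\frac1{16\bar n},\qquad\frac{\rho H}{T_0}\le\frac{m_1}4. \tag{18}$$
Call $c\in S$ a guest if $m_c\le\nu\rho/120$. Give it a signed pair with
$$\varepsilon_c=\min\{\tfrac12,\ m_cT_0\},\qquad q_c=\rho/\varepsilon_c .$$

**Finding hosts.** Guests with $\varepsilon_c<1/2$ need total host mass at most $\rho H/T_0$. By (18), their host cells fit in one quarter of rule 1.

Every other guest needs host mass $2\rho$. Reserve a further quarter of every rule for these cells. The number that fit is
$$\sum_{c=1}^G\Big\lfloor\frac{m_c}{8\rho}\Big\rfloor\ge\max\Big\{\frac1{8\rho}-G,\ \frac{m_1}{8\rho}-1\Big\}\ge n .$$
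The last step uses (18), with the first entry when $\bar n=G$ and the second when $\bar n=n/m_1$.

A rule that supplies a host has mass at least $2\rho$, so it is not a guest. Each guest therefore keeps its full mass. Every other rule keeps at least half its mass, which we send to a private block. On held-out data, each rule uses its guest gate or its private block. There are at most $2G$ blocks, and the pairs and private blocks evolve independently.

**Settling.** For a guest, $\varepsilon_c\ge\min\{\frac12,m_c\}\ge\alpha^2$. Moreover,
$$\lambda\le\rho/C_0\le\nu\rho/4,\qquad m_c/\varepsilon_c=\max\{2m_c,\ 1/T_0\}\le\nu\rho/60 .$$
Lemma 11 gives error at most $(7\eta)^2\le\delta$ from time $3T_0/\nu$ onward.

Any other rule in $S$ has private mass $p\ge\nu\rho/240\ge(L/T_0+\lambda)/\nu$. By (16), its error is at most $\eta^2$ from time $3T_0$ onward. Hence $T_R\le3T_0/\nu$, which is (6). □

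## F PROOF OF THEOREM 4

*Proof.* Put $q_0=1/(8G)$ and $q=\nu q_0/200$. Take $C$ large enough that $\lambda\le\nu^2q/4000$. Call a rule a guest if its mass $m$ is at most $\nu q/2000$.

Each guest receives four blocks and three host cells. The host cells come from a single rule, whose target we denote by $y_h=\pm1$. The gates are:

| Cell | Mass | Block 1 | Block 2 | Block 3 | Block 4 |
|---|---|---|---|---|---|
| host 0 | $q_0$ | 0 | 0 | 0 | 1/4 |
| host 1 | $q$ | 0 | 0 | 1/4 | 1/2 |
| host 2 | $q$ | 1/8 | 1/8 | 0 | 0 |
| guest | $m$ | 1/2 | 0 | 1/2 | 0 |

A guest needs host mass $q_0+2q\le1/(4G)$. Half of rule $c$ can therefore host $\lfloor2Gm_c\rfloor$ guests. These capacities sum to at least $G$ and vanish on guests. Every rule that is not a guest sends its remaining mass, at least $\nu q/4000$, to a private block. On held-out data, each rule uses its guest gate or its private block.

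By (16), the private blocks settle within time $C\,GL$. It remains to analyze one guest. Let $I$ be the maximal interval starting at zero on which its four blocks satisfy $|Z_k|\le20$. On $I$, equation (10) gives $|\dot\xi_i|\le42$ in all four cells. Equation (8) reads
$$w_1=\tfrac q4\xi_2+m\xi_g,\qquad w_2=\tfrac q4\xi_2,\qquad w_3=\tfrac q2\xi_1+m\xi_g,\qquad w_4=\tfrac{q_0}2\xi_0+q\xi_1 .$$
We apply Lemma 10 to each host. In each case $\gamma(0)=\alpha^2/2\ge\alpha^4$. The derivative conditions follow from $2\lambda+42q\le\nu q_0/2$ and $2\lambda+42m\le\nu q/4$.

**Host 0.** Take $X=Z_4/4$, $\gamma=a/4$, $\rho=q_0/2$, $\omega=q\xi_1$ and $\psi=y_h$. Then $|Z_4|\le4+4\eta$ on $I$. Also $|Z_4-4y_h|\le4\eta$ for $t\ge L/(\nu q)$.

**Host 1.** Take $X=Z_3/4$, $\gamma=a/4$, $\rho=q/2$, $\omega=m\xi_g$ and $\psi=y_h-Z_4/2$. The previous step allows $\Psi=3+2\eta$, $\psi_\infty=-y_h$ and $\eta'=2\eta$. Thus $|Z_3|\le13$ on $I$. Also $|Z_3+4y_h|\le12\eta$ for $t\ge15L/(\nu q)$.

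**Host 2.** Put $B=m\xi_g/2$ and $A=q\xi_2/4+B$, so that $w_{1,2}=A\pm B$. Take
$$X=\frac{Z_1+Z_2}8=\gamma\sinh A,\qquad\gamma=\frac a4\cosh B,\qquad\rho=\frac q4,\qquad\omega=B,\qquad\psi=y_h .$$
Then $|X|\le1+\eta$ on $I$. Also $|X-y_h|\le\eta$ for $t\ge t_1:=24L/(\nu q)$.

**The interval is unbounded.** Keep the notation of host 2, and put $g=\sqrt{X^2+\gamma^2}$. The addition formulas give
$$Z_{1,2}=4X\pm4g\tanh B,\qquad U_g=2g\tanh B+\big(2X+Z_3/2\big). \tag{19}$$
For $t\ge t_1$, the last bracket has magnitude at most $8\eta$, and $g\ge1-\eta$.

Up to time $t_1$ we have $|B|\le21mt_1\le L/2$. After $t_1$, the inequality $\pm B\ge L/2$ implies $\pm U_g\ge1.8$. Lemma 9 with $b_\pm=\pm L/m$ and $D=0$ keeps $|B|\le L/2$ on $I$. Hence $\gamma\le\eta$, $g\le1+2\eta$ and $|Z_{1,2}|\le9$. All four coefficients are at most $13$ in magnitude, so $I=[0,\infty)$.

**The guest settles.** Take
$$b_\pm=\frac2m\operatorname{artanh}\frac{y_g\pm12\eta}2,\qquad\text{so that }\ |b_\pm|\le\frac2m .$$
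For $t\ge t_1$, the factor $g$ changes $y_g\pm12\eta$ by at most $3\eta$, and the bracket in (19) adds at most $8\eta$. The implications required in Lemma 9 therefore hold, and $|U_g-y_g|\le23\eta\le\sqrt\delta$ inside the band.

Apply that lemma with starting time $t_1$ and $D=42t_1+2/m$. The guest's error stays at most $\delta$ from time $43t_1/\nu+2/(\nu m)$ onward. Since $q=\nu/(1600G)$ and $m\ge m_G$, this proves (7). □

## G PROOF OF COROLLARY 5

*Proof.* For (i), combine (3) and (7), noting that $GL\ge1/m_G$ for small $\alpha$. The statements about $T_A$ follow from Proposition 2. For (ii), combine (3) and (6), using $\bar n\le n/m_1$.

For (iii), we use Theorem 1 of Anonymous (2027) and its proof in their Appendix E. For an aligned rule of mass $1/G$, these give the following. If the error floor $(G\Delta)^2$ is below $\delta$, the error stays below $\delta$ after time $L/[2(f/G-\lambda)]+O(1)$ as $\alpha\to0$. Here $G\Delta<1/2$, so $T_A\le GL/f+O(1)$.

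By (3), for small $\alpha$ every route has $T_R\ge1/\lambda$. If $T_R$ is finite, then $\tau(T_R)\le5fT_R$, and (2) gives $T_R\ge GL/(4000f)$. □

## H LIMITATIONS

**Scope.** The results concern fixed routes, two-factor paths, equal initial factors, exact operand balance and continuous-time training. They do not cover learned or time-varying routers, and we report no experiments. The constructions need the host to have energy on every feature that the guest uses, which equal-magnitude tables guarantee. The lower bounds are worst-case over tables. Only the first term of (3) is also proved for first passage.

**Remaining gaps.** The constants are large, and we do not determine their optimal dependence on $\delta$ and $f$. When no rule has constant mass, (3) and (6) can differ by factors of up to $1/m_1$ at finite initialization. We also do not know whether nonnegative gates can attain all three terms of (3).
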